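\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Privacy Proof for Monte Carlo Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the two policy evaluation algorithms of Balle, Gomrokchi and Precup are differentially private, with their original constants. Jensen's inequality replaces the tail bounds on the Gaussian noise, and one linear identity gives the sensitivity of both algorithms. We also recover their utility rates.
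\end{abstract}

\section{Introduction}

When the value of a policy is estimated from patient records or user histories, the estimate should reveal little about any one trajectory. \citet{bgp} showed how to achieve this in the sense of differential privacy (DP). Their algorithms, DP-LSW and DP-LSL, fit a value function by least squares and add Gaussian noise whose variance depends on the data, following the smooth sensitivity method of \citet{nrs07}. DP-LSL has since been used to initialize actor-critic methods \citep{lebensold}. The main result of \citet{bgp}, their Theorems~6 and~10, is that both algorithms are $(\varepsilon,\delta)$-DP. Their proof combines two separate sensitivity analyses with a lemma on Gaussian noise from \citet{nrs11}. They also prove a version of that lemma, for $\varepsilon\le5$ and with more than three times the noise that the algorithms add. Later work analyses such noise through R\'enyi divergences \citep{bdrs,bunsteinke}.

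In this paper we prove the privacy of both algorithms, with the noise they actually add, from first principles. The main simplification is to condition on the very event that appears in the definition of privacy. After that only the \emph{mean} of the privacy loss matters, and the single integral $\E[e^{3Z^2/8}]=2$ for $Z\sim\cN(0,1)$ is enough to bound it. The second simplification is to fill in a default return at the states that a trajectory does not visit. Both sensitivity bounds then come from one identity.

The original theorems state no range for $\varepsilon$, but one is needed: both are false when $\delta\le1/3$ and $\varepsilon\ge101\ln(2/\delta)$. With $d$ features, our proof covers every $\delta\in(0,1)$ and
\begin{equation}\label{eq:range}
0<\varepsilon\le\min\{3(d+\ell),\,15\ell\}\enspace,\qquad\text{where }\ell=\ln(2/\delta)\enspace.
\end{equation}
Since $d\ge1$ and $\ell>\ln2$, this always includes the whole range $\varepsilon\le5$.

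Sec.~\ref{sec:back} fixes notation and Sec.~\ref{sec:algs} recalls the algorithms. Sec.~\ref{sec:priv} gives the privacy argument, whose three lemmas are proved in Appendices~\ref{ap:gauss}--\ref{ap:lsl}. Nothing else is needed for the main result. Sec.~\ref{sec:util} treats utility, and Sec.~\ref{sec:conc} compares the proof with earlier ones and credits its ingredients. Counterexamples are collected in Appendix~\ref{ap:counter}.

\section{Background}\label{sec:back}

We keep the setting of \citet{bgp} and most of their notation. Norms without a subscript are Euclidean for vectors and spectral for matrices.

\subsection{Differential Privacy}

A dataset is a tuple $X=(x_1,\ldots,x_m)$. We write $X\simeq X'$ if $X'$ is obtained by replacing one entry $x$ of $X$ with another entry $x'$. This relation is symmetric. A randomized algorithm $A$ is $(\varepsilon,\delta)$-DP if, for all $X\simeq X'$ and all measurable $\Omega$,
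\begin{equation}\label{eq:dp}
\P[A(X)\in\Omega]\le e^{\varepsilon}\,\P[A(X')\in\Omega]+\delta\enspace.
\end{equation}
The condition is vacuous for $\delta\ge1$, so we take $0<\delta<1$ throughout.

\subsection{Policy Evaluation}

Each entry of $X$ is a finite trajectory in a finite state space $\states$, with rewards in $[0,\Rmax]$ and discount factor $0<\gamma<1$. If $x$ visits $s$, let $F_{x,s}$ be its discounted return from the first visit onwards. All we use about returns is that
\[
0\le F_{x,s}\le B\enspace,\qquad\text{where }B=\Rmax/(1-\gamma)\enspace.
\]
Let $X_s$ be the multiset of trajectories in $X$ that visit $s$, and let $F_{X,s}$ be the average of $F_{x,s}$ over $X_s$, or $0$ if $X_s$ is empty. These averages form a vector $F_X\in[0,B]^{\states}$, and the counts form a matrix $D_X=\diag(|X_s|)$. Each count changes by at most one between neighbouring datasets. The value function is approximated by $\Phi\theta$, where $\Phi\in\R^{\states\times d}$ is a fixed nonzero matrix with rows $\phi_s^\top$.

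\section{Private First-Visit Monte Carlo Algorithms}\label{sec:algs}

The two algorithms have the same shape. Each specifies an estimate $\theta_X$, a constant $\kappa$, and positive numbers $\varphi_X(k)$ for $k=0,1,2,\ldots$. It sets
\begin{equation}\label{eq:sigma}
\alpha=\frac{5\sqrt{2\ell}}{\varepsilon}\enspace,\qquad
\beta=\frac{\varepsilon}{4(d+\ell)}\enspace,\qquad
\psi_X=\max_{k\ge0}e^{-k\beta}\varphi_X(k)\enspace,\qquad
\sigma_X=\alpha\kappa\sqrt{\psi_X}\enspace,
\end{equation}
and releases $\hat\theta_X=\theta_X+\eta$ with $\eta\sim\cN(0,\sigma_X^2I)$. The original pseudo-code stops the maximum at $k=\max_s|X_s|$ in DP-LSW and at $k=m$ in DP-LSL. This gives the same $\psi_X$, because $\varphi_X(k)$ is constant from there on.

\subsection{Algorithm DP-LSW}

Take weights $w_s\ge0$ such that $\Phi^\top\Gamma\Phi$ is invertible, where $\Gamma=\diag(w_s)$. The estimate minimizes $J_X^w(\theta)=\sum_sw_s(F_{X,s}-\phi_s^\top\theta)^2$, and the algorithm uses
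\[
\theta_X^w=(\Gamma^{1/2}\Phi)^\dagger\Gamma^{1/2}F_X\enspace,\qquad
\kappa^w=B\norm{(\Gamma^{1/2}\Phi)^\dagger}\enspace,\qquad
\varphi_X^w(k)=\sum_s\frac{w_s}{\max\{|X_s|-k,1\}^2}\enspace,
\]
where $\dagger$ denotes the pseudo-inverse.

\subsection{Algorithm DP-LSL}

Take weights $\rho_s\in[0,1]$, not all zero, and $\lambda>\norm{\Phi}^2\norm{\rho}_\infty$. The estimate $\theta_X^\lambda$ minimizes
\[
J_X^\lambda(\theta)=\frac1m\sum_s\sum_{x\in X_s}\rho_s(F_{x,s}-\phi_s^\top\theta)^2+\frac{\lambda}{2m}\norm{\theta}^2\enspace.
\]
With $\Gamma_\rho=\diag(\rho_s)$, it is therefore the solution of the normal equation
\begin{equation}\label{eq:normal}
\tfrac{\lambda}{2}\,\theta=\Phi^\top\Gamma_\rho D_X(F_X-\Phi\theta)\enspace.
\end{equation}
The algorithm uses
\[
\kappa^\lambda=\frac{2B\norm{\Phi}}{\lambda-\norm{\Phi}^2\norm{\rho}_\infty}\enspace,\qquad
\varphi_X^\lambda(k)=\Bigg(\norm{\rho}+\frac{\norm{\Phi}\norm{\rho}_\infty}{\sqrt{2\lambda}}\sqrt{\sum_s\rho_s\min\{|X_s|+k,m\}}\Bigg)^2\enspace.
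\]

\section{Privacy Analysis}\label{sec:priv}

We begin with the criterion for Gaussian noise. Its conditions and constants are those that \citet{bgp} quote from \citet{nrs11}. We prove it in Appendix~\ref{ap:gauss}, by showing that the privacy loss has mean at most $\varepsilon$ on every event of probability above $\delta$.

\begin{lemma}\label{lem:gauss}
Assume \eqref{eq:range} and let $\alpha,\beta$ be as in \eqref{eq:sigma}. Let $A(X)\sim\cN(\theta_X,\sigma_X^2I)$ in $\R^d$, with $\sigma_X>0$. Suppose that all $X\simeq X'$ satisfy
\[
\text{(a)}\quad\alpha\norm{\theta_X-\theta_{X'}}\le\sigma_X\enspace,\qquad\qquad
\text{(b)}\quad\sigma_{X'}^2\le e^{\beta}\sigma_X^2\enspace.
\]
Then $A$ is $(\varepsilon,\delta)$-DP.
\end{lemma}

Condition (b) holds for both algorithms for the same reason. Counts change by at most one, so $\varphi_{X'}(k)\le\varphi_X(k+1)$, and hence
\begin{equation}\label{eq:smooth}
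\psi_{X'}\le\max_{k\ge0}e^{-k\beta}\varphi_X(k+1)\le e^{\beta}\psi_X\enspace.
\end{equation}
Since $\psi_X\ge\varphi_X(0)$, condition (a) will follow from
\begin{equation}\label{eq:goal}
\norm{\theta_X-\theta_{X'}}\le\kappa\sqrt{\varphi_X(0)}\enspace.
\end{equation}

To prove \eqref{eq:goal} we fill in the missing returns. Given $v\in\R^{\states}$, let $F_x^v$ be the vector whose coordinate $s$ is $F_{x,s}$ if $x$ visits $s$, and $v_s$ otherwise. Then $D_X(F_X-v)=\sum_i(F_{x_i}^v-v)$. The trajectories common to $X$ and $X'$ cancel, which leaves
\begin{equation}\label{eq:id}
D_{X'}(F_{X'}-v)-D_X(F_X-v)=F_{x'}^v-F_x^v\enspace.
\end{equation}
Each algorithm calls for its own choice of $v$.

\subsection{Privacy Analysis of DP-LSW}

Here we choose $v=F_{X'}$, so that the first term of \eqref{eq:id} vanishes. Appendix~\ref{ap:lsw} reads off the following bound.

\begin{lemma}\label{lem:lsw}
If $X\simeq X'$, then $\norm{\theta_X^w-\theta_{X'}^w}\le\kappa^w\sqrt{\varphi_X^w(0)}$.
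\end{lemma}

This is \eqref{eq:goal}. Together with \eqref{eq:smooth} it verifies the hypotheses of Lemma~\ref{lem:gauss}, and proves the first half of the main result.

\begin{theorem}\label{thm:lsw}
DP-LSW is $(\varepsilon,\delta)$-DP whenever \eqref{eq:range} holds, and in particular for all $0<\varepsilon\le5$.
\end{theorem}

\subsection{Privacy Analysis of DP-LSL}

Here we choose $v=\Phi\theta_X^\lambda$, so that \eqref{eq:id} appears when the two normal equations are subtracted. The calculation is in Appendix~\ref{ap:lsl}.

\begin{lemma}\label{lem:lsl}
If $X\simeq X'$, then $\norm{\theta_X^\lambda-\theta_{X'}^\lambda}\le(2B\norm{\Phi}/\lambda)\sqrt{\varphi_X^\lambda(0)}$ for every $\lambda>0$.
\end{lemma}

As $2B\norm{\Phi}/\lambda\le\kappa^\lambda$, we again have \eqref{eq:goal}, and Lemma~\ref{lem:gauss} gives the second half.

\begin{theorem}\label{thm:lsl}
DP-LSL is $(\varepsilon,\delta)$-DP whenever \eqref{eq:range} holds, and in particular for all $0<\varepsilon\le5$. This remains true, now for every $\lambda>0$, if $\kappa^\lambda$ is replaced by $2B\norm{\Phi}/\lambda$.
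\end{theorem}

The last assertion strengthens the original theorem: less noise suffices, and the lower bound on $\lambda$ can be dropped.

\section{Utility Analysis}\label{sec:util}

The utility rates also have short proofs, given in Appendices~\ref{ap:uw} and~\ref{ap:ul}. Suppose first that the trajectories are i.i.d.\ and visit $s$ with probability $p_s$. In asymptotic statements only $m$ and $\lambda$ vary.

\begin{theorem}\label{thm:uw}
Let $\beta\le1/2$ and $C=\alpha\kappa^w\norm{\Gamma^{1/2}\Phi}_F$. The expected excess risk $\E_{X,\eta}[J_X^w(\hat\theta_X^w)-J_X^w(\theta_X^w)]$ is at most
\[
C^2\Bigg(\sum_{s:\,p_s=0}w_s+\sum_{s:\,p_s>0}w_s\bigg(\frac{6}{p_s^2(m+1)(m+2)}+2\Big(1-\frac{\beta p_s}{2}\Big)^m\bigg)\Bigg)\enspace.
\]
\end{theorem}

Theorem~11 of \citet{bgp} has $m^2$ in place of $(m+1)(m+2)$, and $6\beta^2$ in place of the coefficient $2$. Our bound implies theirs for all large $m$, since the last term decays exponentially. For small $m$ theirs can fail (Appendix~\ref{ap:counter}). Their Corollary~12 is unaffected:

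\begin{corollary}
If $w_s=0$ whenever $p_s=0$, the expected excess risk of DP-LSW is $O(1/m^2)$.
\end{corollary}

For DP-LSL, the rate in their Corollary~13 needs no assumption on how the data are generated. We obtain it directly, and do not reprove the longer explicit bound from which they derive it.

\begin{theorem}\label{thm:ul}
If $\lambda\to\infty$ as $m\to\infty$, then uniformly over datasets $X$ of size $m$,
\[
\E_\eta[J_X^\lambda(\hat\theta_X^\lambda)-J_X^\lambda(\theta_X^\lambda)]=O\Big(\frac1{\lambda m}+\frac1{\lambda^2}+\frac m{\lambda^3}\Big)\enspace.
\]
\end{theorem}

\section{Conclusion}\label{sec:conc}

The privacy of DP-LSW and DP-LSL follows from Jensen's inequality, one Gaussian integral and one linear identity. The only earlier proof of these theorems that we know is that of \citet{bgp}. For the noise, they construct a region of high probability from Gaussian and chi-squared tail bounds, and then bound five parts of the privacy loss at every point of that region. The closest later approach is through R\'enyi divergences (\citealp{bdrs}; see also \citealp[Sec.~3.5]{bunsteinke}). To derive Lemma~\ref{lem:gauss} that way, one computes the divergence between Gaussians with different means and variances, chooses an order at which it is finite, estimates the resulting expression, and converts to $(\varepsilon,\delta)$-DP \citep[Prop.~3]{mironov}. Our proof needs no region, tail bound, divergence formula or conversion. The shift and the change of scale simply add, by linearity of expectation. On the sensitivity side, \eqref{eq:id} and the normal equation replace the original case analysis, strong convexity argument and singular value decomposition.

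The individual tools are known. Step \eqref{eq:smooth} is the argument of \citet{nrs07}. Inequality \eqref{eq:j1} is the log-sum inequality \citep{cover}. Inequality \eqref{eq:j2} is the usual bound on a conditional mean by an exponential moment, familiar from the comparison of conditional and entropic value-at-risk \citep{ahmadi}. Treating small and large events separately also occurs in the conversion of \citet{mironov}. Comparing optimality conditions is a standard way to bound sensitivity \citep{cms,wang}, and the binomial estimates in Appendix~\ref{ap:uw} follow \citet{bgp}. Our contribution is to combine \eqref{eq:j1} and \eqref{eq:j2} into a proof of Lemma~\ref{lem:gauss}, and to treat both estimators through \eqref{eq:id}.

It is also known that Gaussian noise of scale proportional to $1/\varepsilon$ is insufficient for large $\varepsilon$ \citep{ballewang}, and Appendix~\ref{ap:counter} confirms this for the present algorithms. For $\delta\le1/3$ and arbitrary $d$, the largest threshold on $\varepsilon$ up to which the theorems hold thus lies between $3(1+\ell)$ and $101\ell$. We have not determined it exactly.

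\begin{thebibliography}{12}

\bibitem[Ahmadi-Javid(2012)]{ahmadi}
A.~Ahmadi-Javid.
\newblock Entropic value-at-risk: A new coherent risk measure.
\newblock \emph{Journal of Optimization Theory and Applications}, 155, 2012.

\bibitem[Balle et~al.(2016)Balle, Gomrokchi, and Precup]{bgp}
B.~Balle, M.~Gomrokchi, and D.~Precup.
\newblock Differentially private policy evaluation.
\newblock In \emph{ICML}, 2016. Numbering refers to arXiv:1603.02010.

\bibitem[Balle and Wang(2018)]{ballewang}
B.~Balle and Y.-X. Wang.
\newblock Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising.
\newblock In \emph{ICML}, 2018.

\bibitem[Bun et~al.(2018)Bun, Dwork, Rothblum, and Steinke]{bdrs}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke.
\newblock Composable and versatile privacy via truncated CDP.
\newblock In \emph{STOC}, pages 74--86, 2018.

\bibitem[Bun and Steinke(2019)]{bunsteinke}
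M.~Bun and T.~Steinke.
\newblock Average-case averages: Private algorithms for smooth sensitivity and mean estimation.
\newblock In \emph{NeurIPS}, 2019. arXiv:1906.02830.

\bibitem[Chaudhuri et~al.(2011)Chaudhuri, Monteleoni, and Sarwate]{cms}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
\newblock Differentially private empirical risk minimization.
\newblock \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas.
\newblock \emph{Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[Lebensold et~al.(2019)Lebensold, Hamilton, Balle, and Precup]{lebensold}
J.~Lebensold, W.~Hamilton, B.~Balle, and D.~Precup.
\newblock Actor critic with differentially private critic.
\newblock arXiv:1910.05876, 2019.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov.
\newblock R\'enyi differential privacy.
\newblock In \emph{CSF}, 2017. arXiv:1702.07476.

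\bibitem[Nissim et~al.(2007)Nissim, Raskhodnikova, and Smith]{nrs07}
K.~Nissim, S.~Raskhodnikova, and A.~Smith.
\newblock Smooth sensitivity and sampling in private data analysis.
\newblock In \emph{STOC}, pages 75--84, 2007.

\bibitem[Nissim et~al.(2011)Nissim, Raskhodnikova, and Smith]{nrs11}
K.~Nissim, S.~Raskhodnikova, and A.~Smith.
\newblock Smooth sensitivity and sampling in private data analysis.
\newblock Preprint of the full version, 2011.

\bibitem[Wang(2017)]{wang}
Y.-X. Wang.
\newblock Per-instance differential privacy.
\newblock arXiv:1707.07708, 2017.

\end{thebibliography}

\appendix

\section{Smoothed Gaussian Perturbation}\label{ap:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Fix $X\simeq X'$, and put $r=\sigma_X^2/\sigma_{X'}^2$ and $u=(\theta_X-\theta_{X'})/\sigma_{X'}$. The hypotheses hold for the pair in either order, so $|\ln r|\le\beta$ and $\norm{u}\le1/\alpha$. Choose orthonormal coordinates in which $u=(\norm{u},0,\ldots,0)$, and write $A(X)=\theta_X+\sigma_XZ$ with $Z\sim\cN(0,I)$. If $f$ and $f'$ are the densities of $A(X)$ and $A(X')$, the privacy loss is
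\begin{equation}\label{eq:loss}
L=\ln\frac{f(A(X))}{f'(A(X))}
=-\frac d2\ln r+\frac{r-1}{2}\norm{Z}^2+\sqrt r\,\norm{u}Z_1+\frac{\norm{u}^2}{2}\enspace.
\end{equation}

Let $G$ be the event $A(X)\in\Omega$. We may assume $\P[G]>\delta$, since otherwise \eqref{eq:dp} is trivial. By Jensen's inequality,
\begin{equation}\label{eq:j1}
\P[A(X')\in\Omega]=\P[G]\;\E[e^{-L}\mid G]\ge\P[G]\,e^{-\E[L\mid G]}\enspace,
\end{equation}
so it suffices to show $\E[L\mid G]\le\varepsilon$. Since $\E[e^{3Z_1^2/8}]=2$, Jensen's inequality also gives
\begin{equation}\label{eq:j2}
\E[Z_1^2+\cdots+Z_k^2\mid G]\le\frac83\ln\E\big[e^{3(Z_1^2+\cdots+Z_k^2)/8}\mid G\big]\le\frac83\ln\frac{2^k}{\delta}\enspace.
\end{equation}
Taking $k=d$ and $k=1$, we get $\E[\norm{Z}^2\mid G]\le\frac83(d+\ell)$ and $\E[Z_1\mid G]\le\sqrt{8\ell/3}$.

It remains to insert the constants. By \eqref{eq:range} we have $\beta\le3/4$. Convexity and $e^{3/4}<17/8$ then give $r\le e^\beta\le1+3\beta/2$, and in particular $\sqrt r\le3/2$. At most one of the first two terms of \eqref{eq:loss} is positive, and each has conditional mean at most $2\beta(d+\ell)$. Therefore
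\[
\E[L\mid G]\le2\beta(d+\ell)+\frac{3}{2\alpha}\sqrt{\frac{8\ell}{3}}+\frac{1}{2\alpha^2}
=\varepsilon\Big(\frac12+\frac{\sqrt3}{5}+\frac{\varepsilon}{100\ell}\Big)\le\varepsilon\enspace,
\]
because $\sqrt3/5<0.35$ and $\varepsilon\le15\ell$.
\end{proof}

\section{Privacy Analysis of DP-LSW}\label{ap:lsw}

\begin{proof}[Proof of Lemma~\ref{lem:lsw}]
For $v=F_{X'}$, identity \eqref{eq:id} reads $D_X(F_{X'}-F_X)=F_{x'}^v-F_x^v$. All four vectors in it lie in $[0,B]^{\states}$, so $|F_{X',s}-F_{X,s}|\le B/\max\{|X_s|,1\}$ for every $s$. Hence $\norm{\Gamma^{1/2}(F_{X'}-F_X)}\le B\sqrt{\varphi_X^w(0)}$, and applying $(\Gamma^{1/2}\Phi)^\dagger$ gives the claim.
\end{proof}

\section{Privacy Analysis of DP-LSL}\label{ap:lsl}

\begin{proof}[Proof of Lemma~\ref{lem:lsl}]
Write $\theta=\theta_X^\lambda$, $\theta'=\theta_{X'}^\lambda$ and $v=\Phi\theta$. Subtracting \eqref{eq:normal} for $X$ from \eqref{eq:normal} for $X'$, and using \eqref{eq:id}, we get
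\[
\big(\tfrac\lambda2I+\Phi^\top\Gamma_\rho D_{X'}\Phi\big)(\theta'-\theta)=\Phi^\top\Gamma_\rho(F_{x'}^v-F_x^v)\enspace.
\]
The matrix on the left is symmetric with eigenvalues at least $\lambda/2$. On the right, the coordinates of $F_{x'}^v$ and $F_x^v$ at $s$ lie in $[0,B]\cup\{v_s\}$, so they differ by at most $B+|v_s|$. Thus
\[
\norm{\theta'-\theta}\le\frac{2\norm{\Phi}}{\lambda}\big(B\norm{\rho}+\norm{\rho}_\infty\norm{\Phi}\norm{\theta}\big)\enspace.
\]
To bound $\norm{\theta}$, take the inner product of \eqref{eq:normal} with $\theta$ and use $a(b-a)\le b^2/4$:
\[
\frac\lambda2\norm{\theta}^2=\sum_s\rho_s|X_s|\,v_s(F_{X,s}-v_s)\le\frac{B^2}{4}\sum_s\rho_s|X_s|\enspace.
\]
Substituting $\norm{\theta}\le B\sqrt{\sum_s\rho_s|X_s|/(2\lambda)}$ into the previous display gives the claim.
\end{proof}

\section{Utility Analysis of DP-LSW}\label{ap:uw}

If $\theta_X$ minimizes a quadratic function $J$ with Hessian $2H$, then
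\begin{equation}\label{eq:trace}
\E_\eta[J(\theta_X+\eta)-J(\theta_X)]=\E_\eta[\eta^\top H\eta]=\sigma_X^2\Tr H\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uw}]
By \eqref{eq:trace} with $H=\Phi^\top\Gamma\Phi$, the expected excess risk equals $C^2\,\E[\psi_X^w]$. Moreover
\[
\psi_X^w\le\sum_sw_s\,g(|X_s|)\enspace,\qquad\text{where }g(n)=\max_{k\ge0}\frac{e^{-k\beta}}{\max\{n-k,1\}^2}\enspace.
\]
We have $g(0)=1$, which accounts for the states with $p_s=0$. For $n\ge1$, the function being maximized is log-convex on $[0,n-1]$ and decreasing afterwards. Its maximum is therefore at $k=0$ or $k=n-1$, and
\[
g(n)=\max\{n^{-2},e^{-\beta(n-1)}\}\le\frac{6}{(n+1)(n+2)}+2e^{-\beta n}\enspace.
\]
The right side also bounds $g(0)$. Now $n=|X_s|$ is binomial with parameters $m$ and $p_s$. For $p_s>0$, the identity $(m+1)(m+2)\binom mn=(n+1)(n+2)\binom{m+2}{n+2}$ and the binomial theorem give
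\[
\E\Big[\frac1{(n+1)(n+2)}\Big]\le\frac1{p_s^2(m+1)(m+2)}\enspace.
\]
Also $\E[e^{-\beta n}]=(1-(1-e^{-\beta})p_s)^m\le(1-\beta p_s/2)^m$. Summing over $s$ completes the proof.
\end{proof}

\section{Utility Analysis of DP-LSL}\label{ap:ul}

\begin{proof}[Proof of Theorem~\ref{thm:ul}]
Apply \eqref{eq:trace} with $H=(\Phi^\top\Gamma_\rho D_X\Phi+\frac\lambda2I)/m$. Since $|X_s|\le m$, we have $\Tr H=O(1+\lambda/m)$. Bounding each minimum in $\varphi_X^\lambda(k)$ by $m$ gives $\psi_X^\lambda=O(1+m/\lambda)$. Finally $\kappa^\lambda=O(1/\lambda)$. The excess risk is thus $O\big(\lambda^{-2}(1+m/\lambda)(1+\lambda/m)\big)$, which expands to the stated bound.
\end{proof}

\section{Counterexamples}\label{ap:counter}

\paragraph{Privacy fails for large $\varepsilon$.}
Let $\delta\le1/3$ and $\varepsilon\ge101\ell$. Take one state, $d=m=1$, and $\Phi=w=\rho=\Rmax=1$. Let $X$ and $X'$ each consist of a one-step trajectory, with rewards $1$ and $0$ respectively. For either algorithm $\sigma_X=\sigma_{X'}$ and $\theta_{X'}=0$. The ratio $t=\theta_X/\sigma_X$ equals
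\[
\frac{1-\gamma}{\alpha}\quad\text{for DP-LSW}\enspace,\qquad
\frac{1-\gamma}{\alpha}\cdot\frac{\lambda-1}{(\lambda+2)(1+1/\sqrt{2\lambda})}\quad\text{for DP-LSL}\enspace.
\]
As $\gamma\to0$ and $\lambda\to\infty$, in both cases $t^2/2\to\varepsilon^2/(100\ell)>\varepsilon+\ell$. Fix $\gamma$ and $\lambda$ with $t^2/2>\varepsilon+\ell$, and let $\Omega=[\theta_X,\infty)$. Then $\P[A(X)\in\Omega]=1/2$, while $\P[A(X')\in\Omega]\le e^{-t^2/2}<e^{-\varepsilon}\delta/2$. The right side of \eqref{eq:dp} is less than $3\delta/2\le1/2$, so \eqref{eq:dp} fails.

\paragraph{The coefficient $6\beta^2$ is too small.}
Take one state, visited by every trajectory, with $\Phi=w=1$ and $m=10$. Choose $\varepsilon$ so that $\beta=1/100$. The term $k=9$ in \eqref{eq:sigma} shows that the expected excess risk of DP-LSW is at least $C^2e^{-0.09}>0.9\,C^2$. The bound in Theorem~11 of \citet{bgp} is at most $6(10^{-2}+10^{-4})C^2<0.07\,C^2$. The discrepancy comes from their Appendix~D, which takes the interior critical point of $e^{-k\beta}/(n-k)^2$ to be its maximum, whereas it is a minimum.

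\end{document}
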